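# On the Approximation of Pseudo-Monotone Mappings by Rescaled Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual examples of pseudo-monotone mappings are monotone mappings multiplied by a positive function. We ask whether every continuous pseudo-monotone mapping on a convex body in $\mathbb R^n$ is a uniform limit of such products, and we characterize the limits by an inequality along closed polygons. For $n=1$ the answer is positive. For $n=2$ it is negative, but the relative error of best approximation is bounded by an absolute constant smaller than one. For $n\ge3$ the limits are nowhere dense among the continuous pseudo-monotone mappings, and the relative error can be arbitrarily close to one, which is the error of the zero mapping. Such errors occur in every Hilbert space of dimension at least three, for mappings that are Lipschitz and sequentially weakly continuous.

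**Mathematics Subject Classification (2020).** 47H05, 47J20, 49J40, 26B25.

**Key words:** Variational inequality, pseudo-monotonicity, rescaling, uniform approximation, extragradient method.

## 1 Introduction

Pseudo-monotonicity, introduced by Karamardian [1], is a standard substitute for monotonicity in the theory of variational inequalities (VIs). Many solution methods have been extended from the monotone class to this larger one. In particular, Vuong [2] proved that the extragradient method of Korpelevich [3] converges weakly in a Hilbert space when the VI is solvable and the mapping is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous.

Two mappings are used in [2] to show that the class is indeed larger: $a/(a+u)$ on a half-line, and $(\beta-\|u\|)u$ on a ball of radius less than $\beta$. Both have the form $F=gG$, where $G$ is monotone and $g$ is a positive function. The same recipe provides test problems in later work; see, e.g., [4]. We call such mappings *rescaled monotone*. For them, the VIs defined by $F$ and $G$ have the same solutions, and an extragradient iteration for $F$ is one for $G$ with modified stepsizes in its two half-steps. It is therefore natural to ask whether every pseudo-monotone mapping is of this form, at least approximately.

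Several known results suggest a positive answer. Positive rescaling underlies the equivalence relation by which Hadjisavvas [5] defines maximal pseudo-monotone operators. Bianchi, Hadjisavvas and Schaible [6] showed that, if both $F$ and $-F$ are pseudo-monotone on $\mathbb R^n$, then $F$ is a positive multiple of an affine monotone mapping. For functions, de Finetti [7] and Fenchel [8] found that a quasiconvex function need not be an increasing transform of a convex one, but this obstruction disappears under approximation, as shown by Kannai [9] and Mas-Colell [10]. Moreover, the standard example $x_2/x_1$ on the half-plane $x_1>0$ has the rescaled monotone gradient $x_1^{-2}(-x_2,x_1)$. For finite sets of demand data, related weighted inequalities were studied by Afriat [11] and John [12]. Finite data do not settle our question, since they need not extend to a pseudo-monotone mapping on a convex set (see Remark 3.4). We are not aware of an earlier treatment of the approximation problem for mappings.

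This paper solves that problem for continuous mappings on convex bodies in $\mathbb R^n$, with the uniform norm. Approximation is always possible on the line. In the plane it can fail, but only for mappings with an interior zero, and the relative error stays below an absolute constant smaller than one. From dimension three on, the approximable mappings are nowhere dense, and there are smooth pseudo-monotone mappings for which no rescaled monotone mapping does appreciably better than zero. These last mappings satisfy all the assumptions of [2, Theorem 3.3].

Sec. 2 collects definitions and tools. The approximable mappings are characterized in Sec. 3. The negative results are proved in Sec. 4, and the positive results for the plane in Sec. 5. Sec. 6 exhibits a run of the extragradient method that no monotone mapping reproduces. Sec. 7 contains closing remarks.

## 2 Preliminaries

Let $K$ be a nonempty, closed and convex subset of a real Hilbert space $H$. Its normal cone at $x\in K$ is
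$$N_K(x)=\{v\in H:\langle v,y-x\rangle\le0\ \ \forall y\in K\}.$$
For $F:K\to H$, the problem $\mathrm{VI}(K,F)$ asks for $x^*\in K$ with $-F(x^*)\in N_K(x^*)$. A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. We write $\angle(v,w)\in[0,\pi]$ for the angle between two nonzero vectors, and *smooth* means $C^\infty$.

**Definition 2.1** *A mapping $F:X\to H$, where $X\subset H$, is called*

(a) *monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$;*

(b) *pseudo-monotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in X$;*

(c) *strongly monotone (resp. strongly pseudo-monotone) with modulus $\mu>0$ if the last zero in* (a) *(resp.* (b)*) can be replaced by $\mu\|x-y\|^2$;*

(d) *rescaled monotone if $F=gG$ with $g:X\to\,]0,+\infty[$ and $G:X\to H$ monotone. No continuity of $g$ or $G$ is required.*

By contraposition, a pseudo-monotone mapping also satisfies
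$$\langle F(x),y-x\rangle>0\ \Rightarrow\ \langle F(y),y-x\rangle>0.\tag{2.1}$$

We use two classical results. If $K\subset\mathbb R^n$ is compact and $F$ is continuous, then $\mathrm{VI}(K,F)$ has a solution, which is unique when $F$ is strongly monotone [13]. Every nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$ (Kirszbraun's theorem [14]).

Put $\|F\|_\infty=\sup_{x\in K}\|F(x)\|$ and
$$d(F)=\inf\{\|F-R\|_\infty: R \text{ is rescaled monotone on }K\}.$$
For a convex body $K$, let $\mathcal P(K)$ be the set of continuous pseudo-monotone mappings $K\to\mathbb R^n$, with the uniform distance. Define
$$\mathcal A(K)=\{F\in\mathcal P(K):d(F)=0\},\qquad \Delta(K)=\sup\{d(F):F\in\mathcal P(K),\ \|F\|_\infty\le1\}.$$
The set $\mathcal A(K)$ is closed in $\mathcal P(K)$. Taking $R=0$ shows that $\Delta(K)\le1$.

**Definition 2.2** *A finite sequence $\Gamma=(x_0,\dots,x_l)$ in $K$, with the convention $x_{l+1}=x_0$, is an ascending cycle of $F$ if $\langle F(x_j),x_{j+1}-x_j\rangle>0$ for all $j$. In that case we set*
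$$Q(F,\Gamma)=\prod_{j=0}^{l}\frac{\langle F(x_{j+1}),x_{j+1}-x_j\rangle}{\langle F(x_j),x_{j+1}-x_j\rangle}.$$

**Remark 2.3** *Multiplying $F$ by a positive function changes neither its ascending cycles nor the numbers $Q(F,\Gamma)$. For a monotone mapping, every factor of $Q$ is at least one. An ascending cycle remains ascending under small perturbations of $F$, and $Q$ varies continuously. Hence $d(F)=0$ implies $Q(F,\Gamma)\ge1$ for every ascending cycle $\Gamma$.*

We call a smooth mapping $F:\mathbb R^n\to\mathbb R^n$ *regular* if
$$v\ne0,\quad\langle F(x),v\rangle=0\quad\Rightarrow\quad\langle DF(x)v,v\rangle>0 .$$
This property is preserved under multiplication by a smooth positive function. The next lemma is a version of a known differential test [15].

**Lemma 2.4** *A regular mapping is strongly pseudo-monotone on every convex body, and hence pseudo-monotone on $\mathbb R^n$.*

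**Proof** Let $K$ be a convex body. By compactness, there is $c>0$ such that $\langle DF(x)v,v\rangle\ge c$ whenever $x\in K$, $\|v\|=1$ and $|\langle F(x),v\rangle|\le c$. Along a segment in $K$, the function $f(t)=\langle F(x+tv),v\rangle$ therefore satisfies $f'\ge c$ wherever $|f|\le c$. Thus $f(0)\ge0$ implies
$$f(t)\ge c\min\{t,1\}\ge \frac{ct}{\max\{1,\operatorname{diam}K\}}.\qquad\square$$

## 3 A Criterion for Approximability

In this section, $K\subset\mathbb R^n$ is a convex body. We first reduce uniform approximation to a problem on finite sets.

**Proposition 3.1** *Let $F:K\to\mathbb R^n$ be continuous and let $0\le\alpha<\pi/2$. Assume that, for every finite set $X\subset\operatorname{int}K$ containing no zero of $F$, there is a monotone $G:X\to\mathbb R^n\setminus\{0\}$ with $\angle(F(x),G(x))\le\alpha$ on $X$. Then, for every $\varepsilon>0$, there are a smooth strongly monotone mapping $M$ and a smooth positive function $g$ on $\mathbb R^n$ such that*
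$$\|F-gM\|_\infty\le\|F\|_\infty\sin\alpha+\varepsilon .$$

**Proof** We may assume that $0\in\operatorname{int}K$. Fix $\delta>0$ with $\alpha+3\delta<\pi/2$, and consider the compact sets
$$S=\{x\in(1-\delta)K:\|F(x)\|\ge\delta\},$$
$$W=\{(x,v):x\in S,\ \|v\|=1,\ \angle(v,F(x))\le\pi/2-\alpha-2\delta\}.$$
For $(x,v)\in W$ and small $t>0$, the point $u=x-tv$ lies in $\operatorname{int}K$, is not a zero of $F$, and satisfies
$$u\ne x,\qquad\angle(x-u,F(u))<\pi/2-\alpha-\delta,\qquad\angle(x-u,v)<\delta.\tag{3.1}$$
For fixed $u$, these conditions are open in $(x,v)$. Hence a finite set $X$ of such points $u$ serves all pairs in $W$. Let $G$ be given by the assumption.

For $\kappa>0$, the mapping $G_\kappa=G+\kappa\,\mathrm{Id}$ is strongly monotone on the finite set $X$. So $\mathrm{Id}-cG_\kappa$ is nonexpansive on $X$ for small $c>0$. If $T$ is a nonexpansive extension to $\mathbb R^n$, then $(\mathrm{Id}-T)/c$ is a Lipschitz monotone extension of $G_\kappa$. Mollifying it and adding $\kappa\,\mathrm{Id}$, we obtain smooth strongly monotone mappings that are arbitrarily close to $G$ on $X$. Fix one of them, $M$, with $M(u)\ne0$ and $\angle(M(u),F(u))<\alpha+\delta$ for all $u\in X$.

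Let $(x,v)\in W$, and choose $u\in X$ satisfying (3.1). Then
$$\langle M(x),x-u\rangle\ge\langle M(u),x-u\rangle>0 .$$
Hence $M(x)\ne0$ and $\angle(M(x),v)<\pi/2+\delta$. For $n\ge2$, the largest value of $\angle(M(x),v)$ over the admissible $v$ is
$$\min\{\pi,\ \angle(M(x),F(x))+\pi/2-\alpha-2\delta\}.$$
It follows that $\angle(M(x),F(x))<\alpha+3\delta$ on $S$. For $n=1$, the choice $v=F(x)/|F(x)|$ gives the same conclusion.

For $\tau>0$, define the continuous positive function
$$g_\tau=\tau+\frac{\max\{\langle F,M\rangle,0\}}{\|M\|^2+\tau}.$$
As $\tau\to0$, the vector $g_\tau M$ converges uniformly on $S$ to the orthogonal projection of $F$ onto the line spanned by $M$. On $(1-\delta)K\setminus S$ we have $\|g_\tau M\|\le\delta+\tau\|M\|$. For small $\tau$, therefore,
$$\|F-g_\tau M\|\le\|F\|_\infty\sin(\alpha+3\delta)+3\delta\quad\text{on }(1-\delta)K .$$
Now compose with $x\mapsto(1-\delta)x$, and note that $F((1-\delta)\,\cdot)\to F$ uniformly on $K$ as $\delta\to0$. Finally, approximate the positive factor uniformly on $K$ by the exponential of a polynomial. $\square$

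**Theorem 3.2** *For $F\in\mathcal P(K)$, the following statements are equivalent.*

(a) *$F\in\mathcal A(K)$.*

(b) *$Q(F,\Gamma)\ge1$ for every ascending cycle $\Gamma$ of $F$.*

(c) *The restriction of $F$ to each finite subset of $K$ is rescaled monotone.*

(d) *$F$ is a uniform limit on $K$ of products $gM$, with $g$ smooth and positive and $M$ smooth and strongly monotone on $\mathbb R^n$.*

**Proof** Remark 2.3 gives (a) $\Rightarrow$ (b), Proposition 3.1 with $\alpha=0$ gives (c) $\Rightarrow$ (d), and (d) $\Rightarrow$ (a) is clear.

For (b) $\Rightarrow$ (c), we use a multiplicative form of the chain construction of Rockafellar [16] and Afriat [11]. On a finite set $X\subset K$, draw an arc from $x$ to $y$ when $\langle F(x),y-x\rangle>0$. Give it the weight
$$c(x,y)=\frac{\langle F(x),y-x\rangle}{\langle F(y),y-x\rangle},$$
which is positive by (2.1). By (b), the product of the weights along a closed walk is at most one. Hence the walks ending at $y$ have a largest product $w(y)\ge1$, where the empty walk has product one.

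For an arc from $x$ to $y$ we have $w(y)\ge w(x)c(x,y)$, that is,
$$\langle w(y)F(y)-w(x)F(x),y-x\rangle\ge0 .$$
If there is no arc in either direction, then $\langle F(x),y-x\rangle\le0\le\langle F(y),y-x\rangle$, and the same inequality holds. So $wF$ is monotone on $X$. $\square$

**Remark 3.3** *If $n=1$, there are no ascending cycles. Indeed, by (2.1), $F$ would be positive at the largest point of the cycle, and the next point would have to be larger still. Hence $\mathcal A(K)=\mathcal P(K)$ and $\Delta(K)=0$. In any dimension, the gradient of a $C^1$ pseudoconvex function belongs to $\mathcal A(K)$, because the function would increase strictly at each step of an ascending cycle.*

**Remark 3.4** *On the three vertices of a triangle, the six inner products in $Q$ can be given arbitrary positive values. This yields pseudo-monotone data with $Q<1$, but such data never come from a mapping in $\mathcal P(K)$. To see this, let $u=\sum_jp_jx_j$, written as a convex combination, solve the VI on the triangle. Pseudo-monotonicity gives $\langle F(x_j),u-x_j\rangle\le0$, that is,*
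$$p_{j+1}\langle F(x_j),x_{j+1}-x_j\rangle\le p_{j-1}\langle F(x_j),x_j-x_{j-1}\rangle\qquad(j\bmod3).$$
*If one $p_j$ vanished, all would. Multiplying the three inequalities therefore gives $Q\ge1$.*

## 4 Mappings That Cannot Be Approximated

Regularity restricts the derivative of $F$ only in directions orthogonal to $F$. This leaves room for fast oscillations along $F$, which we insert in the spirit of Nash's corrugations [17]. Fix a smooth function $\Phi:\mathbb R\to[-2,2]$ with $0\le\Phi'\le1$ and $\Phi(t)=t$ for $|t|\le1$.

**Lemma 4.1** *Let $M:\mathbb R^n\to\mathbb R^n$ be smooth and strongly monotone with modulus $\mu$. Let $\nu$ be a unit vector, let $a,b>0$, and let $h:\mathbb R^n\to\mathbb R$ be smooth. Assume that at each point $x$ there are $\sigma,\tau\in\mathbb R$ and $\rho\in\mathbb R^n$ with*
$$\nabla h(x)=\sigma M(x)+\tau\nu+\rho,\qquad 2a|\sigma|+|\tau|\le\tfrac12,\qquad ab\|\rho\|^2\le\mu .$$
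*Then the following mapping is regular:*
$$F(x)=M(x)+a\,\Phi\big(b(\langle\nu,x\rangle-h(x))\big)\,\nu.\tag{4.1}$$

**Proof** Let $\|v\|=1$ and $\langle F(x),v\rangle=0$, and put $\zeta=\langle\nu,v\rangle$. Then $|\langle M(x),v\rangle|\le2a|\zeta|$, so that $|\langle\nabla h(x),v\rangle|\le|\zeta|/2+\|\rho\|$. Consequently,
$$\begin{aligned}\langle DF(x)v,v\rangle&=\langle DM(x)v,v\rangle+ab\,\Phi'\,\zeta\,(\zeta-\langle\nabla h(x),v\rangle)\\&\ge\mu+ab\,\Phi'\,\big(\zeta^2/2-|\zeta|\,\|\rho\|\big)\\&\ge\mu-ab\|\rho\|^2/2\ \ge\ \mu/2.\qquad\square\end{aligned}$$

**Proposition 4.2** *Let $K\subset\mathbb R^n$ be a convex body and let $M$ be smooth and strongly monotone on $\mathbb R^n$. Assume that, for some $p\in\operatorname{int}K$, the vector $M(p)$ is orthogonal to a two-dimensional subspace $E$. Then $M$ is a uniform limit on $K$ of regular mappings that have an ascending cycle in $K$ with $Q<1$.*

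**Proof** We first create an ascending cycle. Let $J$ be a rotation by $\pi/2$ on $E$, extended by zero on $E^\perp$. The compression of $DM(p)$ to $E$ has the form $S+\omega J$, with $S$ symmetric and positive definite. After adding an arbitrarily small multiple of $J(\cdot-p)$ to $M$, we may assume that $\omega\ne0$. A nonzero solution of $\dot\gamma=\omega JS\gamma$ runs around an ellipse in $E$, and
$$\langle(S+\omega J)\gamma,\dot\gamma\rangle=\omega^2\langle\gamma,S\gamma\rangle>0 .$$
So a sufficiently fine inscribed polygon $(q_0,\dots,q_l)$ is an ascending cycle of $S+\omega J$. Put $p_j=p+rq_j$. Since $M(p)\perp E$,
$$\langle M(p_j),p_{j+1}-p_j\rangle=r^2\langle(S+\omega J)q_j,q_{j+1}-q_j\rangle+o(r^2).$$
For small $r>0$, then, $(p_0,\dots,p_l)$ is an ascending cycle of $M$ in $\operatorname{int}K$.

After a translation and a multiplication of $M$ by a positive constant, we have $p_0=0$, and $e=M(0)$ is a unit vector. Choose a unit vector $\nu\perp e$ and a smooth compactly supported function $\chi:\mathbb R^n\to[0,1]$ that equals one on the ball $\{\|x\|\le5\}$. For a positive integer $m$, put
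$$b=m^2,\qquad h(x)=2m^{-2}\chi(mx)\cos(m^2\langle e,x\rangle).$$
On the support of $h$ we have $M(x)=e+O(1/m)$. Hence $\nabla h=\sigma M+\rho$ with
$$\sigma=-2\chi(mx)\sin(m^2\langle e,x\rangle),\qquad\|\rho\|\le C/m,$$
where $C$ does not depend on $m$. By Lemma 4.1, the mapping (4.1) is regular for every $m$, provided that $a\le\min\{1/8,\mu/C^2\}$. Moreover, $\|F-M\|_\infty\le2a$.

Consider the points
$$x_j=m^{-2}\big(\pi j\,e+(-1)^j\nu\big),\qquad j=0,\dots,m .$$
They satisfy $\|x_j\|\le5/m$, and thus $F(x_j)=M(x_j)-(-1)^ja\nu$. Uniformly in $j<m$, we get
$$\begin{aligned}m^2\langle F(x_j),x_{j+1}-x_j\rangle&=\pi+2a+O(1/m),\\ m^2\langle F(x_{j+1}),x_{j+1}-x_j\rangle&=\pi-2a+O(1/m).\end{aligned}$$
Let $\Gamma=(x_0,\dots,x_m,p_1,\dots,p_l)$. As $m\to\infty$, its last $l+1$ edges converge to the edges of the original cycle. Fix a sufficiently small $a>0$. For large $m$, the denominators in $Q$ belonging to these edges are then bounded below by a positive constant, and the numerators are bounded. So $\Gamma$ is an ascending cycle of $F$ in $K$, and
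$$Q(F,\Gamma)\le C'\Big(\frac{\pi-a}{\pi+a}\Big)^m$$
with $C'$ independent of $m$. This is less than one for large $m$. Since $a$ can be arbitrarily small, the proof is complete. $\square$

We can now prove the first of the two main results.

**Theorem 4.3** *Let $K\subset\mathbb R^n$ be a convex body. If $n\ge2$, then $\mathcal A(K)\ne\mathcal P(K)$. If $n\ge3$, then $\mathcal A(K)$ is nowhere dense in $\mathcal P(K)$. More precisely, for $n\ge3$ each element of $\mathcal A(K)$ is a uniform limit of smooth strongly pseudo-monotone mappings on $K$ that do not belong to $\mathcal A(K)$.*

**Proof** For the first claim, apply Proposition 4.2 to $M(x)=x-p$ with $p\in\operatorname{int}K$, and use Lemma 2.4 and Remark 2.3.

Let $n\ge3$. By Theorem 3.2, an element of $\mathcal A(K)$ is a uniform limit of products $gM$ as in (d). The vector $M(p)$ is always orthogonal to some two-dimensional subspace. Hence $M$ is a uniform limit of regular mappings $F$ having an ascending cycle with $Q<1$. The mappings $gF$ converge to $gM$, are regular, and have the same values of $Q$. They are therefore strongly pseudo-monotone on $K$ and lie outside $\mathcal A(K)$. Thus the closed set $\mathcal A(K)$ has empty interior in $\mathcal P(K)$. $\square$

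For the second main result we need an explicit family. Write the points of $\mathbb R^3$ as $(y,z)\in\mathbb C\times\mathbb R$, and put
$$\eta=\tfrac1{10},\qquad\nu=(0,1),\qquad M(y,z)=((\eta+i)y,\ \eta z),\qquad\vartheta=\arg y+\eta\log|y| .$$
The mapping $M$ is strongly monotone with modulus $\eta$. The function $\vartheta$ is defined modulo $2\pi$ for $y\ne0$, and
$$\nabla\vartheta=(M-\eta z\nu)/|y|^2 .$$
Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that has compact support in $\{|y|>1/2,\ |z|<2\}$ and equals one on
$$\Omega=\{1\le|y|\le2,\ |z|\le1\}.$$
Take $a>0$, a positive integer $m$, and a function $T(\varphi)=c_1\cos\varphi+c_2\sin\varphi$ with $c_1^2+c_2^2\le4$. Define $F$ by (4.1), with
$$s=\frac1{16(2a+1)},\qquad b=\frac ms,\qquad h=\frac sm\,\chi\,T(m\vartheta).$$
Then $h$ is smooth, and $\nabla h=\sigma M+\tau\nu+\rho$ with
$$\sigma=\frac{s\chi T'(m\vartheta)}{|y|^2},\qquad\tau=-\eta z\sigma,\qquad\rho=\frac sm\,T(m\vartheta)\nabla\chi .$$
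We have $|\tau|\le|\sigma|\le8s$, so $2a|\sigma|+|\tau|\le1/2$. Also, $ab\|\rho\|^2\le\|\nabla\chi\|^2/(8m)$. By Lemma 4.1, $F$ is regular for all $m\ge m_0$, where $m_0$ depends only on $\chi$. Furthermore, $F$ is Lipschitz continuous on $\mathbb R^3$, $F(0)=0$, and
$$F(y,z)=\Big((\eta+i)y,\ \ \eta z+a\,\Phi\big(mz/s-T(m\vartheta)\big)\Big)\quad\text{on }\Omega.\tag{4.2}$$

**Theorem 4.4** *Let $K$ be a closed convex subset of a real Hilbert space $H$, and assume that its affine hull has dimension at least three. For every $\varepsilon>0$, there is a smooth mapping $F:H\to H$ that is pseudo-monotone, Lipschitz continuous and sequentially weakly continuous on $H$, has a zero in $K$, and satisfies*
$$\sup_{x\in H}\|F(x)\|\le1,\qquad d(F)\ge1-\varepsilon .$$
*In particular, $\Delta(K)=1$ for every convex body $K\subset\mathbb R^n$ with $n\ge3$.*

**Proof** After a translation and a dilation, $K$ contains the ball of radius $2$ about the origin of a three-dimensional subspace. We identify this subspace with $\mathbb R^3$ and denote the orthogonal projection onto it by $\Pi$. Let $F_0$ be the mapping just constructed, with $T=2\cos$, and put
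$$F(x)=\frac{F_0(\Pi x)}{\sqrt{1+\|F_0(\Pi x)\|^2}} .$$
This mapping is smooth, Lipschitz continuous and bounded by one, and $F(0)=0$. It is pseudo-monotone because $F_0$ is and because its values lie in the range of $\Pi$. It is sequentially weakly continuous because $\Pi$ has finite rank.

For $j$ modulo $2m$, define
$$x_j=\big(e^{i\pi j/m},\ (-1)^js/m\big)\in\Omega\cap K,\qquad\nu_j=-(-1)^j\nu,\qquad v_j=x_{j+1}-2x_j+x_{j-1}.$$
By (4.2), $F_0(x_j)=M(x_j)+a\nu_j$. Hence $F(x_j)=\nu_j+O(1/a)$ as $a\to\infty$, uniformly in $j$ and $m$. On the other hand,
$$v_j=\frac{4s}m\,\nu_j-4\sin^2\!\Big(\frac\pi{2m}\Big)\big(e^{i\pi j/m},0\big).$$
For fixed $a$, it follows that $v_j/\|v_j\|=\nu_j+O(1/m)$. Choosing first $a$ and then $m$ large, we obtain
$$\langle F(x_j),v_j\rangle\ge(1-\varepsilon)\|v_j\|\quad\text{for all }j.\tag{4.3}$$

Now let $G:K\to H$ be any monotone mapping. Summation by parts gives
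$$\sum_j\langle G(x_j),v_j\rangle=-\sum_j\langle G(x_{j+1})-G(x_j),x_{j+1}-x_j\rangle\le0 .$$
So $\langle G(x_j),v_j\rangle\le0$ for some $j$. For this $j$ and every positive function $g$, inequality (4.3) yields
$$\|F(x_j)-g(x_j)G(x_j)\|\ge1-\varepsilon.\qquad\square$$

**Remark 4.5** *For regular mappings the obstruction is not local. At a given point $p$, the derivative of $e^{c\langle F(p),x-p\rangle}F(x)$ is $DF(p)+cF(p)F(p)^{\mathsf T}$. By regularity and compactness of the unit sphere, this matrix is positive definite for large $c$. Thus every regular mapping is rescaled monotone near each point.*

## 5 The Planar Case

In this section, $K\subset\mathbb R^2=\mathbb C$ is a convex body and $F\in\mathcal P(K)$. We show that dimension three is needed both for nowhere density and for $\Delta(K)=1$. A segment is regarded as a polygon with two edges.

**Lemma 5.1** *Let $D\subset K$ be a convex polygon such that $F(x)\notin N_D(x)$ at each vertex $x$. Then the numbers $\langle F(x),ie\rangle$, where $x$ is a vertex and $e\in N_D(x)$ is a unit vector, are all positive or all negative.*

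**Proof** The pairs $(x,e)$ form a loop. Turn $e$ counterclockwise through $N_D(x)$ until it is the outer normal of the next edge, and then pass to the other endpoint $x'$ of that edge. At this moment, $x'-x$ is a positive multiple of $ie$.

Let $\gamma\in\,]-\pi,\pi]$ be the oriented angle from $e$ to $F(x)$. By assumption, it is never zero. If it is always negative, we are done. Otherwise, start from a pair with $\gamma\in\,]0,\pi]$. While $e$ turns, $\gamma$ decreases strictly and cannot reach zero. At a change of vertex, pseudo-monotonicity preserves the condition $\gamma\in\,]0,\pi]$, and (2.1) preserves the condition $\gamma\in\,]0,\pi[$. So $\gamma$ stays in $]0,\pi[$ from the moment $e$ begins to turn, and one further circuit covers all pairs. $\square$

The next statement is a counterpart of Rose's theorem on revealed preference with two commodities [18].

**Proposition 5.2** *If $F$ has no zero in $\operatorname{int}K$, then it has no ascending cycle, and hence $F\in\mathcal A(K)$. In particular, $\mathcal A(K)$ has nonempty interior in $\mathcal P(K)$.*

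**Proof** Suppose that $D$ is the convex hull of an ascending cycle. Then Lemma 5.1 applies to $D$. Let $u$ solve $\mathrm{VI}(D,-F)$, so that $F(u)\in N_D(u)$. The point $u$ is not a vertex. If it lay inside an edge $[x,x']$, we would have $\langle F(u),x'-x\rangle=0$. Pseudo-monotonicity would then give
$$\langle F(x),x'-x\rangle\le0\le\langle F(x'),x'-x\rangle,$$
contrary to Lemma 5.1. Hence $u\in\operatorname{int}D$ and $F(u)=0$, a contradiction.

Theorem 3.2 now gives $F\in\mathcal A(K)$. The last claim follows because the mappings without zeros in $K$ form a nonempty open subset of $\mathcal P(K)$. $\square$

**Theorem 5.3** *There is an absolute constant $\alpha<\pi/2$ such that*
$$0<\Delta(K)\le\sin\alpha<1$$
*for every convex body $K\subset\mathbb R^2$.*

**Proof** The lower bound follows from Theorem 4.3. For the upper bound, we verify the assumption of Proposition 3.1.

*Step 1: an auxiliary monotone mapping.* Nothing in this step depends on $K$ or $F$. Put $w=e^{-i\pi/6}$. The oriented angle from $2w-1$ to $2w$ lies in $]\pi/12,\pi/6[$. Fix an open disc $U$, with centre $2w$ and radius at most $1/4$, on which the oriented angle from $x-1$ to $x$ stays in this interval.

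Choose $t_0\in\,]0,1/5]$ and a short closed interval $I$ around $-\pi/6$ such that $(2+t-it)e^{i\theta}\in U$ for $\theta\in I$ and $0\le t\le t_0$. Let $q$ be a smooth $2\pi$-periodic function with $q'=-1$ outside $I+2\pi\mathbb Z$, and put $h=2+\kappa q$. We take $\kappa>0$ so small that
$$h+h''>0,\qquad1<h<3,\qquad|h'|\le t_0/2,$$
and so that the point
$$\big(h(\theta)+t+i(h'(\theta)-t)\big)e^{i\theta}\tag{5.1}$$
lies in $U$ for $\theta\in I$ and $0\le t\le t_0$. Then $h$ is the support function of a convex body $C$ lying between the discs of radii $1$ and $3$ about the origin. Its boundary point with outer normal $e^{i\theta}$ is $(h+ih')e^{i\theta}$.

For $x\in\mathbb C$, let $\xi(x)$ be the unique solution of the VI on $C$ for the strongly monotone mapping $u\mapsto(1+i)(u-x)$. Put $G_0(x)=\frac{1+i}2(x-\xi(x))$. Then
$$G_0(x)\in N_C(\xi(x)),\qquad x=\xi(x)+(1-i)G_0(x).$$
Monotonicity of the normal cone gives
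$$\langle G_0(x)-G_0(x'),x-x'\rangle\ge|G_0(x)-G_0(x')|^2 .$$
So $G_0$ is monotone, and it vanishes exactly on $C$.

For $x\notin C$, write $G_0(x)=te^{i\theta}$ with $t>0$. Then $x$ is the point (5.1). The oriented angle from $x$ to $G_0(x)$ is therefore
$$\psi(x)=\arctan\frac{t-h'(\theta)}{t+h(\theta)} .$$
The fraction always lies in $]-1/10,1[$. It is at least $\kappa/3$ if $\theta\notin I+2\pi\mathbb Z$, and at least $t_0/(6+2t_0)$ if $t>t_0$. Hence, for an absolute constant $\psi_0>0$,
$$-\frac\pi{24}<\psi(x)<\frac\pi4\quad(x\notin C),\qquad\psi(x)\ge\psi_0\quad(x\notin C\cup U).\tag{5.2}$$
We require $\alpha>\max\{11\pi/24,\ \pi/2-\psi_0\}$. Below, $o(1)$ denotes a quantity that tends to zero as $\alpha\uparrow\pi/2$, uniformly in all other data.

*Step 2: a reduction.* Let $X\subset\operatorname{int}K$ be a nonempty finite set containing no zero of $F$. It suffices to find, for every such $X$, a monotone $G:\mathbb R^2\to\mathbb R^2$ that does not vanish identically on $X$ and satisfies
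$$\angle(F(x),G(x))<\alpha\quad\text{whenever }x\in X\text{ and }G(x)\ne0.\tag{5.3}$$
Indeed, let $X'$ be the set of zeros of $G$ in $X$. By induction on the number of points, there is a monotone $G':\mathbb R^2\to\mathbb R^2$ that has no zero in $X'$ and satisfies (5.3) there. For large $c$, the mapping $G'+cG$ has both properties on $X$.

Translate a solution of $\mathrm{VI}(K,F)$ to the origin. Then $\langle F(x),x\rangle\ge0$ on $K$ by pseudo-monotonicity. Also $0\notin X$, since an interior solution is a zero of $F$. For $x\in X$, we can thus write
$$f(x):=\frac{F(x)}{|F(x)|}=e^{i\phi(x)}\frac x{|x|},\qquad|\phi(x)|\le\frac\pi2 .$$

*Step 3: the convex hull of $X$.* Let $D=\operatorname{conv}X$. Suppose that $\angle(e,F(x))<\alpha$ for some vertex $x$ and some unit vector $e\in N_D(x)$. After a small change of $e$, the point $x$ is the only maximizer of $\langle e,\cdot\rangle$ on $X$. Then $G(u)=\max\{\langle e,u\rangle-c,0\}\,e$ has the required properties for a suitable $c$.

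In the remaining case, Lemma 5.1 applies. After a reflection, the oriented angle $\gamma$ from $e$ to $F(x)$ lies in $[\alpha,\pi[$ for every vertex $x$ and every unit vector $e\in N_D(x)$. Dilate so that $\max_X|x|=1$. Let $p(\theta)=\max_X\langle e^{i\theta},\cdot\rangle$, and let $x_\theta$ be a maximizing vertex. Except at finitely many angles in each period, $x_\theta=(p+ip')e^{i\theta}$. The inequality $\langle f(x_\theta),x_\theta\rangle\ge0$ then reads
$$p\cos\gamma+p'\sin\gamma\ge0 .$$
So $p'\ge-p\cot\alpha$ as long as $p>0$. Integrating over one period from an angle where $p=1$, we get $p\ge e^{-2\pi\cot\alpha}$ everywhere. Therefore
$$|x_\theta-e^{i\theta}|^2\le2-2p(\theta)=o(1),\qquad-|x_\theta-e^{i\theta}|\le\cos\gamma\le\cos\alpha .$$
Consequently, for all $\theta$,
$$x_\theta=e^{i\theta}+o(1),\qquad f(x_\theta)=ie^{i\theta}+o(1).\tag{5.4}$$

*Step 4: the choice of $G$.* If $\phi>-\pi/6$ on $X$, take $G(u)=e^{i\pi/4}u$. Otherwise, let $y$ have the largest modulus among the points of $X$ with $\phi\le-\pi/6$. Rotate so that $y=r\in\,]0,1]$. Since $-\pi/2\le\phi(y)\le-\pi/6$,
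$$\langle f(y),1\rangle\ge0,\qquad\langle f(y),w-1\rangle=\cos\big(\phi(y)+\tfrac\pi6\big)-\cos\phi(y)\ge1-\cos\tfrac\pi6>\tfrac18 .$$
If $s\ge r$ and $|x-sw|\le s/8$, it follows that $\langle f(y),x-y\rangle>0$. By (2.1),
$$\langle f(x),x-y\rangle>0\quad\text{for }x\in X,\ s\ge r,\ |x-sw|\le s/8.\tag{5.5}$$
Apply this with $s=1$ and $x=x_{-\pi/6}$. By (5.4),
$$0<\langle iw,w-r\rangle+o(1)=-r/2+o(1).$$
We now fix $\alpha$ so close to $\pi/2$ that this application is valid and forces $r<1/3$.

Dilate again so that $y=1$. Then $X$ contains a point of modulus greater than $3$, so $G_0$ does not vanish identically on $X$. Let $x\in X\setminus C$. Since $|x|>1$, we have $\phi(x)>-\pi/6$, and (5.2) gives $\psi(x)-\phi(x)<5\pi/12$.

If $x\notin U$, then $\phi(x)-\psi(x)\le\pi/2-\psi_0$. If $x\in U$, then (5.5) with $s=2$ gives $\langle f(x),x-1\rangle>0$. By the choice of $U$, this implies $\phi(x)<5\pi/12$, and so $\phi(x)-\psi(x)<11\pi/24$. In all cases $|\phi(x)-\psi(x)|<\alpha$. Thus $G=G_0$ satisfies (5.3).

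The changes of coordinates used above preserve monotonicity and angles, so the proof is complete. $\square$

## 6 An Illustrative Example

The obstruction of Theorem 3.2 can appear along a single run of the extragradient method. For $K=\mathbb R^3$ and a constant stepsize $\lambda$, the method reads
$$\bar u^k=u^k-\lambda F(u^k),\qquad u^{k+1}=u^k-\lambda F(\bar u^k).\tag{6.1}$$
Take the mapping $F$ constructed before Theorem 4.4, with
$$a=1,\qquad s=\tfrac1{48},\qquad c=s(1+\eta^2),\qquad T(\varphi)=\Big(1+\frac{\eta s}m\Big)\cos\varphi+c\sin\varphi .$$
For $m\ge m_0$, it is pseudo-monotone and Lipschitz continuous on $\mathbb R^3$, and its only zero is the origin. By [2, Theorem 3.3], the iterates converge to $0$ whenever $0<\lambda<1/L$, where $L$ is a Lipschitz constant of $F$.

Put $\omega=m(1+\eta^2)$, and consider the curve
$$x(t)=(y(t),z(t))=\Big(e^{(\eta+i)t},\ \frac sm\cos\omega t\Big),\qquad0\le t\le\frac{3\pi}2 .$$
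It lies in $\Omega$, and $m\vartheta=\omega t$ along it. By (4.2), the last component of $F(x(t))$ equals $-c\sin\omega t$. Hence $\dot x=F(x)$.

Let $t_j=(\pi/4+\pi j)/\omega$ and $x_j=x(t_j)$ for $j=0,\dots,l$, where $l$ is the largest index with $t_l\le3\pi/2$. Since $\cos\omega t_j=\sin\omega t_j=(-1)^j/\sqrt2$, we have, uniformly in $j<l$,
$$\begin{aligned}m\langle F(x_j),x_{j+1}-x_j\rangle&=\pi|y(t_j)|^2+sc+O(1/m),\\ m\langle F(x_{j+1}),x_{j+1}-x_j\rangle&=\pi|y(t_j)|^2-sc+O(1/m).\end{aligned}$$
For the closing edge, put $R=e^{3\pi\eta/2}<2$. As $m\to\infty$, we have $x_0\to(1,0)$ and $x_l\to(-iR,0)$. Therefore
$$\langle F(x_l),x_0-x_l\rangle\to R-\eta R^2>0,$$
while $\langle F(x_0),x_0-x_l\rangle$ stays bounded. So $\Gamma=(x_0,\dots,x_l)$ is an ascending cycle for large $m$. One factor of $Q(F,\Gamma)$ is bounded, and the other $l$ factors lie between zero and a constant smaller than one. Since $l\to\infty$, we can fix $m$ with $Q(F,\Gamma)<1$.

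Start (6.1) at $u^0=x_l$. The method is a consistent one-step scheme for $\dot u=-F(u)$, so $u^{\lfloor t/\lambda\rfloor}\to x(t_l-t)$ for $0\le t\le t_l$ as $\lambda\to0$. For every sufficiently small $\lambda$, finitely many iterates, taken in reverse order, therefore form an ascending cycle with $Q<1$. By Remark 2.3, there are no monotone mapping $G$ and numbers $\mu_k>0$ such that
$$\bar u^k=u^k-\mu_kG(u^k)\quad\text{for all }k .$$
Thus the pairs $(u^k,\bar u^k)$ are not an unconstrained extragradient run for any monotone mapping, whatever positive stepsizes are used in the two half-steps.

## 7 Conclusions

We have characterized the continuous pseudo-monotone mappings on a convex body that are uniform limits of rescaled monotone mappings. The worst relative error is zero on the line, lies strictly between zero and one in the plane, and equals one in all higher dimensions, where the approximable mappings are also nowhere dense. Convergence theorems for pseudo-monotone VIs therefore cover mappings that are far from all test problems of the form $gG$. Our proof does not give the best constant in the plane, and we have proved nowhere density only in finite dimensions. Both points remain open.

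## References

1. Karamardian S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl., 18, 445–454 (1976)

2. Vuong P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. Research Report 2018-02, ORCOS, Vienna University of Technology (2018)

3. Korpelevich G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody, 12, 747–756 (1976)

4. Boţ R.I., Csetnek E.R., Vuong P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. European J. Oper. Res., 287, 49–60 (2020)

5. Hadjisavvas N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal., 10, 465–475 (2003)

6. Bianchi M., Hadjisavvas N., Schaible S.: On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. J. Convex Anal., 10, 149–168 (2003)

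7. de Finetti B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl., 30, 173–183 (1949)

8. Fenchel W.: Convex Cones, Sets and Functions. Lecture notes, Princeton University (1953)

9. Kannai Y.: Approximation of convex preferences. J. Math. Econom., 1, 101–106 (1974)

10. Mas-Colell A.: Continuous and smooth consumers: approximation theorems. J. Econom. Theory, 8, 305–336 (1974)

11. Afriat S.N.: The construction of utility functions from expenditure data. Internat. Econom. Rev., 8, 67–77 (1967)

12. John R.: The concave nontransitive consumer. J. Global Optim., 20, 297–308 (2001)

13. Kinderlehrer D., Stampacchia G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)

14. Kirszbraun M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 22, 77–108 (1934)

15. Karamardian S., Schaible S., Crouzeix J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl., 76, 399–413 (1993)

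16. Rockafellar R.T.: Characterization of the subdifferentials of convex functions. Pacific J. Math., 17, 497–510 (1966)

17. Nash J.: $C^1$ isometric imbeddings. Ann. of Math., 60, 383–396 (1954)

18. Rose H.: Consistency of preference: the two-commodity case. Rev. Econom. Stud., 25, 124–125 (1958)
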